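# The optimal penalty for order selection in finite mixture models with unknown tail indices

Claude

*Autonomous unpublished manuscript*

## Abstract

Information criteria for the order of a finite mixture are usually justified by consistency. This leaves the penalty almost undetermined, and it can conflict with minimax optimality. We find the optimal penalty for a class of analytic component families with an unknown tail index $v\in[\underline v,\bar v]$, assuming a compact parameter space, a bounded order and correct specification. The class contains multivariate Student $t$, $t$ regression with bounded covariates, exponential and Lomax components.

Put $L_n=\log\log\log n$. If $\bar v\ge2\underline v$, the minimax Kullback–Leibler risk over mixtures of $k\ge2$ components is $(k-1+o(1))L_n/n$, and the threshold for consistency is a charge of $L_n$ per component on the log-likelihood. Some charge $(1+o(1))L_n$ is both consistent and asymptotically minimax, constant included. Every charge with both properties has this form. If $\bar v<2\underline v$, the minimax risk has order $1/n$, and no consistent procedure attains that order.

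## 1 Introduction

Finite mixtures are the standard models for data drawn from several subpopulations (McLachlan and Peel, 2000). When outliers are expected, the components are often Student $t$ densities with estimated degrees of freedom (Peel and McLachlan, 2000), and their number is chosen by an information criterion (IC). We ask which penalty this criterion should use.

Let $X_1,\dots,X_n$ be independent with density $f_0$ with respect to a measure $\mathfrak m$. Given component densities $\phi(\cdot;\theta)$, $\theta\in\mathbb T\subset\mathbb R^m$, write
$$\mathcal M_k=\Big\{\sum_{j=1}^k\pi_j\phi(\cdot;\theta_j):\ \theta_j\in\mathbb T,\ \pi_j\ge0,\ \sum_j\pi_j=1\Big\}.$$
Fix $\bar k\ge2$ and suppose that $f_0\in\mathcal M_{\bar k}$. The order $k_0$ is the least $k$ with $f_0\in\mathcal M_k$. Let $\hat f_{k,n}$ be a maximum likelihood estimator over $\mathcal M_k$. For a *charge* $w_n\ge0$, always assumed to be $o(n)$, define
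$$\hat k_n=\min\operatorname*{arg\,min}_{k\le\bar k}\Big\{-\sum_{i=1}^n\log\hat f_{k,n}(X_i)+kw_n\Big\},\qquad \hat f_n=\hat f_{\hat k_n,n}.\tag{1}$$
The AIC has $w_n=m+1$ and the BIC has $w_n=\frac12(m+1)\log n$. We call $\hat k_n$ consistent if $\mathrm P(\hat k_n=k_0)\to1$ for every $f_0\in\mathcal M_{\bar k}$.

Keribin (2000) proved consistency for diverging charges under moment conditions on likelihood ratios and their derivatives. Under conditions of the same kind, Gassiat and van Handel (2013) showed that $\log\log n$ is the smallest order of charge giving almost sure consistency in location mixtures. Nguyen and Nguyen (2025) observed that Keribin's conditions can fail for $t$ mixtures with unknown degrees of freedom. They proved consistency under much weaker assumptions when $w_n/\log n\to\infty$.

Nguyen and Nguyen also asked whether there is an optimal penalty, and identified two obstacles. Their sufficient conditions have no minimal element. Moreover, in a Gaussian location example, consistent criteria miss the minimax rate by an unbounded factor, as Yang (2005) had shown for regression.

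We show that an optimal penalty does exist for their $t$ example, and for a class of families containing it. Let $\mathrm{Ln}(x)=\log(e\vee x)$ and let $L_n=\mathrm{Ln}^{\circ3}(n)$ be its threefold iterate. Suppose that the tail index, which for the $t$ is the degrees of freedom, ranges over $[\underline v,\bar v]$ with $\bar v\ge2\underline v$. Under Assumptions T1–T3 below, we prove the following.

* The charge $cL_n$ is consistent if $c>1$ and inconsistent if $c<1$.
* For $k\ge2$, the minimax Kullback–Leibler risk over $\mathcal M_k$ is asymptotic to $(k-1)L_n/n$.
* Some $w_n\sim L_n$ is consistent and attains this risk for all $2\le k\le\bar k$. Conversely, these two properties force $w_n\sim L_n$.

Neither constant depends on the number of parameters in a component. When $\bar v<2\underline v$, Yang's conflict holds for every procedure. Within this class, therefore, the strengths of the AIC and the BIC can be shared exactly when two of the components are at infinite $\chi^2$ divergence.

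The triple logarithm arises as follows. Add to a $t$ density with $\bar v$ degrees of freedom a small component with $\bar v/2+1/r$ degrees of freedom. The information about it is spread over a range of $\log\|x\|$ of length about $r$. A sample reaches $\log\|x\|\asymp\log n$, so there are about $\log\log n$ distinguishable scales $r$. The best of $M$ independent directions improves the log-likelihood by about $\log M$, as in variable selection (Foster and George, 1994). The main work is to show, uniformly in $f_0$, that no interaction between components gains more.

To our knowledge, the minimax squared Hellinger risk of $t$ mixtures was previously known only to lie between the orders $1/n$ and $\log n/n$. The rate $1/n$ is known for Gaussian location mixtures with bounded means (Doss et al., 2023). The factor two at which Fisher information becomes infinite is familiar in exponential mixtures (Li et al., 2009). Divergence of mixture likelihood ratios on unbounded parameter spaces goes back to Hartigan (1985); see Liu et al. (2003) and Hall and Stewart (2005) for results at the scale $\log\log n$. A triple logarithm appears for logistic regression in Chardon et al. (2026).

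Van Erven et al. (2012) reconcile consistency with cumulative risk and with nonparametric rates. Van der Pas and Grünwald (2018) come within a factor $\log\log n$ of the minimax rate in nested exponential families. For other recent work on order selection, see Gassiat and Naulet (2026) and Mendes (2026).

Section 2 gives the preliminaries, assumptions and main results. Section 3 verifies the assumptions in examples, Section 4 describes what cannot be achieved, and Section 5 concludes. The main proofs are in the Appendix.

## 2 Main results

### 2.1 Technical preliminaries

Write $Ph=\int hf_0\,d\mathfrak m$ and $N(h)=\sum_{i\le n}\{h(X_i)-Ph\}$. Put
$$\mathfrak h^2(f,g)=\tfrac12\int(\sqrt f-\sqrt g)^2\,d\mathfrak m,\qquad \mathfrak K(f,g)=\int f\log(f/g)\,d\mathfrak m.$$
For densities, $\mathfrak K\ge2\mathfrak h^2$. A class in the second argument denotes the infimum over that class. Unmarked integrals and $\|\cdot\|_1$ refer to $\mathfrak m$. Positive constants $c,C$ may change from line to line.

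**Lemma 1.** *Let $\mathcal F$ be a countable VC-subgraph class with envelope $H$, and let $Z=\sup_{h\in\mathcal F}|N(h)|$. The following hold with $C$ depending only on the VC index.*

*(a) $\mathrm EZ^q\le C\,\mathrm E\{\sum_iH^2(X_i)\}^{q/2}$ for $q\in\{1,4\}$.*

*(b) If $H\le\beta$, $\sup_{\mathcal F}Ph^2\le\sigma^2$ and $\lambda=\mathrm{Ln}(PH^2/\sigma^2)$, then $\mathrm EZ\le C\{(n\sigma^2\lambda)^{1/2}+\beta\lambda\}$.*

*(c) Under the conditions of (b), for $x>0$,*
$$\mathrm P\big(Z>\mathrm EZ+\{2x(n\sigma^2+4\beta\,\mathrm EZ)\}^{1/2}+\beta x\big)\le e^{-x}.$$

*Proof.* See van der Vaart and Wellner (1996, Thms. 2.6.7 and 2.14.1), Chernozhukov et al. (2014, Cor. 5.1) and Bousquet (2002), respectively. ∎

We apply (b) with local envelopes, following Alexander (1987) and Giné and Koltchinskii (2006). The next lemma controls cancellation between components. This use of finite generation is the Bautin ideal method (Françoise and Yomdin, 1997).

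**Lemma 2.** *Let $\mathcal G$ be a uniformly bounded family of holomorphic functions on a neighbourhood of a compact set $\Xi\subset\mathbb C^q$. There are finitely many $G_i\in\mathcal G$ and a constant $C$ such that $|G(\xi)|\le C\max_i|G_i(\xi)|$ for all $G\in\mathcal G$ and $\xi\in\Xi$.*

*Proof.* The ring of germs at $\xi_0\in\Xi$ is Noetherian, so finitely many $G_i\in\mathcal G$ generate the same ideal as $\mathcal G$. Cartan's theorem on division with bounds (Gunning and Rossi, 1965, Sec. II.D) gives an arbitrarily small compact neighbourhood $V$ of $\xi_0$ with the following property. Every $G$ holomorphic near $V$ whose germ lies in the ideal equals $\sum_ih_iG_i$ on $V$, with $\sup_V|h_i|\le C\sup_V|G|$. Cover $\Xi$ by finitely many such neighbourhoods. ∎

An *exponential polynomial with rates* $\lambda_1,\dots,\lambda_q\in\mathbb R$ is a real solution of $\prod_i(\partial_y+\lambda_i)S=0$. Part (a) below is a known Nikolskii-type inequality (cf. Borwein and Erdélyi, 2000).

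**Lemma 3.** *(a) Every such $S$ satisfies $S(y)^2\le(q/r)\int_{y-r}^{y+r}S^2$ for all $y$ and $r>0$.*

*(b) Fix $q$. Let the rates and an interval $I=[y_-,y_+]$ of length $T$ depend on $n$, and write $\|\cdot\|$ for the norm of $\mathcal L_2(I)$. Along a subsequence, the rates split into groups $G$, each with a scale $r_G$ and an endpoint $y_G$ of $I$. The rates with $\lambda T=O(1)$ form one group, with $r_G=T$. Every other group has $r_G=o(T)$, and either $\lambda\asymp1/r_G$ on $G$ and $y_G=y_-$, or $-\lambda\asymp1/r_G$ on $G$ and $y_G=y_+$.*

*Let $S_G$ be the sum of the terms of $S$ with rates in $G$. Then*
$$|S_G(y)|\le C\|S\|\,r_G^{-1/2}e^{-c|y-y_G|/r_G},\qquad y\in I.\tag{2}$$
*Put $U_K=\{y\in I:r_G/K\le|y-y_G|\le Kr_G\}$. If $r_G=o(T)$ and $\|S\|=O(1)$, then $\int_{U_K}(S-S_G)^2\to0$ for each fixed $K$. If also $\int_{U_K}S^2\to0$ for each fixed $K$, then $\|S_G\|\to0$.*

*Proof.* (a) The sum of squares of an orthonormal basis of the solution space in $\mathcal L_2[0,r]$ has integral $q$. Hence at some $t\in[0,r]$, all solutions satisfy $S(t)^2\le(q/r)\int_0^rS^2$. The solution space is translation invariant, which gives the claim.

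(b) Pass to a subsequence on which all $T\lambda_i$, and all ratios of rates with $|T\lambda_i|\to\infty$, converge in $[-\infty,\infty]$. Put two of the latter rates in one group when their ratio has a finite positive limit.

In the variable $t=|y-y_G|/r_G$, the function $S_G$ solves a monic differential equation with bounded constant coefficients. By compactness, its initial data are bounded by a multiple of its $\mathcal L_2[0,1]$ norm. If $r_G=o(T)$, the characteristic roots lie in a compact subset of $(-\infty,0)$. This gives (2) with $\|S_G\|$ in place of $\|S\|$.

The majorants $r_G^{-1/2}e^{-c|y-y_G|/r_G}$ of two different groups either have scales whose ratio tends to $0$ or $\infty$, or concentrate at opposite ends of $I$. Their inner product therefore tends to zero. Thus $\|S\|^2=(1+o(1))\sum_G\|S_G\|^2$, which proves (2).

For the same reason, the majorants of the other groups tend to zero in $\mathcal L_2(U_K)$. The majorant of $G$ has norm $O(K^{-1/2})$ outside $U_K$. The last two claims follow. ∎

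### 2.2 Assumptions

The sample space is a Borel subset of a Euclidean space. We suppose that it is the disjoint union of a *core* $\mathbb X_0$ of finite measure, possibly empty, and a *tail*. The tail is identified with $\mathbb W\times[0,\infty)$, with coordinates $(\omega,y)$. On it, $\mathfrak m$ is the product of a finite nonzero measure on $\mathbb W$ and Lebesgue measure. We put $y=0$ on the core.

The parameter is $\theta=(\zeta,v)\in\mathbb T=\mathbb T_0\times[\underline v,\bar v]$, where $\mathbb T_0$ is compact and nonempty and $0<\underline v<\bar v<\infty$.

**T1** $ce^{-vy}\le\phi(x;\theta)\le Ce^{-vy}$ for all $x$ and $\theta$.

**T2** There is a complex neighbourhood $\mathbb U$ of $\mathbb T$ with the following properties. On the core, $\phi$ extends to a bounded measurable function that is holomorphic in $\theta\in\mathbb U$. On the tail, $\phi=e^{-vy}a(e^{-y},\omega;\theta)$, where $a(z,\omega;\theta)$ is bounded, measurable, and holomorphic in $(z,\theta)\in\{|z|<2\}\times\mathbb U$.

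**T3** The function $y(x)$ is the restriction of a function definable in the real exponential field. So is $\phi(x;\theta)$, after multiplication by a positive function of $x$ and a positive function of $\theta$.

T1 identifies $v$ as the tail index. It shows that $\int\phi(\cdot;\theta_1)^2/\phi(\cdot;\theta_0)=\infty$ exactly when $2v_1\le v_0$. Together, T1 and T2 give the tail expansion
$$\phi=\sum_{l\ge0}a_l(\omega;\theta)e^{-(v+l)y},\qquad |a_l|\le C2^{-l},\qquad a_0\ge c.\tag{3}$$

T3 holds for any formula built from arithmetic operations, $\exp$, $\log$ and maxima. Consider the functions $1\{y\in I\}\log(f/f')$, where $f,f'$ are nonzero nonnegative combinations of $\bar k$ components and $I$ is a union of a bounded number of intervals. They form a VC-subgraph class, because the real exponential field is o-minimal (Wilkie, 1996) and its definable families have finite VC dimension (Laskowski, 1992).

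We use T3 only in this way. In each application, $I$ ranges over a countable family, so continuity in the parameters reduces all suprema to countable ones. No identifiability condition or lower bound on the weights is needed.

### 2.3 Consistency results

Put $\kappa_n=1$ if $\bar v<2\underline v$, and $\kappa_n=L_n$ otherwise.

**Proposition 4.** *Under T1–T3, $\mathfrak K\le C\mathfrak h^2$ on $\mathcal M_{\bar k}\times\mathcal M_{\bar k}$. Moreover, for all $f_0\in\mathcal M_{\bar k}$ and $t\ge\kappa_n\vee2\bar kw_n$,*
$$\mathrm P\{n\mathfrak K(f_0,\hat f_n)>t\}\le C(\kappa_n/t)^2.$$
*In particular, $\mathrm E\,\mathfrak K(f_0,\hat f_n)\le C(w_n+\kappa_n)/n$.*

The next theorem locates the threshold exactly. Above it, the criterion performs to first order as if it knew $f_0$.

**Theorem 5.** *Assume T1–T3 and $\bar v\ge2\underline v$.*

*(a) If $\liminf w_n/L_n>1$, then*
$$\sup_{f_0\in\mathcal M_{\bar k}}\mathrm E\Big[n\mathfrak K(f_0,\hat f_n)+\hat k_nw_n-\min_{k\le\bar k}\{n\mathfrak K(f_0,\mathcal M_k)+kw_n\}\Big]=o(w_n),\tag{4}$$
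*and $\hat k_n$ is consistent.*

*(b) If $\limsup w_n/L_n<1$ and $f_0$ is a single component with tail index $\bar v$, then $\mathrm P(\hat k_n=1)\to0$.*

The bracket in (4) is nonnegative. For fixed $f_0$ and large $n$, it is at least $w_n$ whenever $\hat k_n\ne k_0$, because $w_n=o(n)$ and, by compactness, $\mathfrak K(f_0,\mathcal M_k)>0$ for $k<k_0$. Thus (4) by itself implies consistency.

### 2.4 Minimax results

Define
$$\mathscr R_n^*(k)=\inf_{\tilde f_n}\sup_{f_0\in\mathcal M_k}\mathrm E\,\mathfrak K(f_0,\tilde f_n),\qquad \mathscr R_n(k)=\sup_{f_0\in\mathcal M_k}\mathrm E\,\mathfrak K(f_0,\hat f_n).$$
The infimum is over all density estimators, whether or not they are mixtures.

**Theorem 6.** *Assume T1–T3 and let $2\le k\le\bar k$. If $\bar v<2\underline v$, then $\mathscr R_n^*(k)\asymp1/n$. If $\bar v\ge2\underline v$, then*
$$\mathscr R_n^*(k)=(k-1+o(1))\frac{\log\log\log n}{n}.$$
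*In both cases, the minimax squared Hellinger risk has the same order as $\mathscr R_n^*(k)$.*

**Corollary 7.** *Assume T1–T3 and $\bar v\ge2\underline v$.*

*(a) If $\liminf w_n/L_n>1$, then $\mathscr R_n(k)\le(k-1+o(1))w_n/n$ for $2\le k\le\bar k$, and $\mathscr R_n(2)\sim w_n/n$.*

*(b) For some $w_n\sim L_n$, the estimator $\hat k_n$ is consistent and $\mathscr R_n(k)\sim\mathscr R_n^*(k)$ for all $2\le k\le\bar k$.*

*(c) If $\hat k_n$ is consistent and $\mathscr R_n(2)\sim\mathscr R_n^*(2)$, then $w_n\sim L_n$.*

*Proof.* (a) For $f_0\in\mathcal M_k$, the minimum in (4) is at most $kw_n$. Since $\hat k_n\ge1$, the upper bound follows. Now fix $\eta\in(0,1)$. By Lemma 13 in the Appendix and continuity, for large $n$ there is an $f_0\in\mathcal M_2$ with $n\mathfrak K(f_0,\mathcal M_1)=(1-\eta)w_n$. The minimum in (4) is then $(2-\eta)w_n$, so $\mathrm P(\hat k_n=1)\to1$. Hence $\mathscr R_n(2)\ge(1-\eta-o(1))w_n/n$.

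(b) Apply (4) to the charges $(1+1/j)L_n$. If $j=j_n\to\infty$ slowly enough, (4) continues to hold. It gives consistency and the upper bound in (a), which matches Theorem 6.

(c) Applied along subsequences, Theorem 5(b) gives $\liminf w_n/L_n\ge1$, while (a) and Theorem 6 give $\limsup w_n/L_n\le1$. ∎

In particular, for any $\eta>0$, the explicit charge $(1+\eta)L_n$ is consistent and asymptotically within a factor $1+\eta$ of the minimax risk. The BIC is consistent but loses a factor of order $\log n/L_n$. The AIC attains the minimax rate but is inconsistent.

## 3 Example applications

### 3.1 Student $t$ mixture models

Let $\mathbb T_0$ be a compact set of pairs $(\mu,\Sigma)$, with $\mu\in\mathbb R^p$ and $\Sigma$ positive definite. The Lebesgue density is
$$c(\Sigma,v)\{1+(x-\mu)^\top\Sigma^{-1}(x-\mu)/v\}^{-(v+p)/2}.$$
Take the core $\{\|x\|<R\}$, write $x=Re^y\omega$ with $\|\omega\|=1$ on the tail, and let $\mathfrak m(dx)=(R\vee\|x\|)^{-p}dx$. This choice of dominating measure affects neither (1) nor the risks. Then
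$$a(z,\omega;\theta)=c(\Sigma,v)R^{-v}\Big\{\frac{z^2}{R^2}+\frac1v\Big(\omega-\frac{z\mu}R\Big)^{\!\top}\Sigma^{-1}\Big(\omega-\frac{z\mu}R\Big)\Big\}^{-(v+p)/2}.$$
For large $R$ and $|z|\le2$, the expression in braces is uniformly close to $\omega^\top\Sigma^{-1}\omega/v$. Its real part is therefore bounded away from zero for $\theta$ in a complex neighbourhood of $\mathbb T$. The same holds on the core for the braces in the Lebesgue density. This verifies T1 and T2, and T3 holds after division by $c(\Sigma,v)$.

The case $p=1$ is the model of Nguyen and Nguyen (2025, Sec. 3.3). We do not need the data to have a finite variance.

### 3.2 Mixture of regression models

Let the covariate $U$ have any law with bounded support. Given $U=u$, let each component be a univariate $t$ density with location $\beta^\top u$, where $\beta$ and the positive scale range over a compact set. Use the law of $U$ as the dominating measure for $u$. Section 3.1 then applies with $\mu=\beta^\top u$, where $\omega$ now consists of $u$ and the sign of the response. The law of $U$ cancels from (1), and $\mathfrak K$ is the conditional divergence averaged over $U$.

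### 3.3 Exponential and Lomax mixture models

For the density $ve^{-vx}$ on $[0,\infty)$, take an empty core, $y=x$ and $a=v$. Weibull components with a known shape reduce to this case by a power transformation.

For the Lomax density $(v/\lambda)(1+x/\lambda)^{-v-1}$, let $\lambda$ range over a compact subset of $(0,\infty)$. Take $R>4\max\lambda$, the core $[0,R)$, and $x=Re^y$ on the tail. Then $a=v(\lambda/R)^v(1+\lambda z/R)^{-v-1}$. T1–T3 hold in each case.

## 4 Limitations

A *procedure* is a pair of estimators $(\tilde k_n,\tilde f_n)$ with $\tilde f_n\in\mathcal M_{\tilde k_n}$. It need not be based on the likelihood.

**Proposition 8.** *Assume T1–T3. Let $\phi_0$ be a component with tail index $\bar v$. For a procedure, put $Q_n=\sup_{f_0\in\mathcal M_2}\mathrm E\,\mathfrak h^2(f_0,\tilde f_n)$.*

*(a) If $\tilde k_n\to1$ in probability under $\phi_0$, then $nQ_n\to\infty$.*

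*(b) If $\tilde k_n\to1$ almost surely under $\phi_0$, then $\limsup nQ_n/\log\log n>0$.*

The proofs adapt arguments of Yang (2005) and Farrell (1964), respectively. By (a), Theorem 6 and Corollary 7, a consistent procedure attains the minimax rate over $\mathcal M_k$, for $2\le k\le\bar k$, if and only if $\bar v\ge2\underline v$. By (b), no almost surely consistent procedure attains it in either regime.

Our results are asymptotic, and $L_n<1.2$ for $n\le10^{10}$. At such sample sizes, the terms we neglect can exceed $L_n$, so the results do not recommend using $w_n=L_n$ literally. Also, the $o(1)$ correction in Corollary 7(b) is not explicit and may depend on $\phi$, $\mathbb T$ and $\bar k$.

## 5 Discussion

Consistency bounds the charge from below, and minimax optimality bounds it from above. In regular models, no charge meets both bounds. Under T1–T3 with $\bar v\ge2\underline v$, the two bounds agree to first order. The search for an undetected tail index forces the charge to diverge, and it makes density estimation harder by exactly the same amount.

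We have not treated an unbounded order or misspecification. Gaussian and Laplace components with unknown locations fall outside our assumptions. The second-order term of the optimal charge is also open, and it would be needed for calibration in finite samples.

## Appendix

Assumptions T1–T3 are in force throughout. We write $L=L_n$ and fix an integer $s\ge\bar v+1$. Constants do not depend on $f_0$ or $n$. Up to the end of the proof of Theorem 5(a), we also allow $\bar k=1$.

### Differences of mixtures

**Lemma 9.** *Fix $0<v'<\underline v$. After removal of a fixed null set, every real combination $\Delta=\sum_{j\le2\bar k}\alpha_j\phi(\cdot;\theta_j)$ has the following properties.*

*(a) $|\Delta|\le C\|\Delta\|_1e^{-v'y}$.*

*(b) On each slab $B=\mathbb W\times[u,u+1]$, $u\ge0$, we have $\sup_B|\Delta|\le C\int_B|\Delta|$.*

*(c) On the tail, $\Delta=E+\rho$, where $|\rho|\le C\|\Delta\|_1e^{-\bar vy}$. For each $\omega$, $E$ is an exponential polynomial in $y$ with rates $v_j+l$, $j\le2\bar k$, $0\le l<s$. Its terms with rates below $\bar v$ are exactly those obtained by expanding $\Delta$ through (3).*

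*Proof.* By homogeneity, assume $|\alpha_j|\le1$. Put $\xi=(\alpha_j,\theta_j)_j$ and $\mathcal D=\prod_j\prod_{l<s}(\partial_y+v_j+l)$. Consider
$$F_1=e^{v'y}\Delta,\qquad F_2=e^{sy}\mathcal D\Delta,\qquad F_3=\sum_j\alpha_je^{-v_jy}a(ze^{-y},\omega;\theta_j).$$
Their domains are the sample space, the tail and $\mathbb W\times[0,1]$, respectively. For $F_3$, we include $z\in[0,1]$ among the coordinates of $\xi$. Each $F_i$ is holomorphic in $\xi$ and uniformly bounded on a complex neighbourhood of the range of $\xi$. For $F_2$, this holds because $\mathcal D$ annihilates the terms $l<s$ of (3).

Call $h$ a test function if it is bounded on the core and, on the tail, is a finite sum of products $h_1(\omega)h_2(y)$. Here $h_1$ is bounded, and $h_2$ is smooth with compact support in the interior of the range of $y$. Test functions are dense in $\mathcal L_1$. Apply Lemma 2 to the maps $\xi\mapsto\int hF_i$, over test functions with $\|h\|_1\le1$. This gives
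$$\|F_i\|_\infty\le C\max_h\Big|\int hF_i\Big|,$$
where the maximum is over a fixed finite set of test functions.

The right side is at most $C\|\Delta\|_1$ for $i=1$. Integration by parts gives the same bound for $i=2$. For $i=3$, it is at most $C\|F_3\|_1$. By continuity in $\xi$ and $y$, the resulting bounds hold pointwise off fixed null subsets of $\mathbb X_0$ and $\mathbb W$.

This proves (a). It also proves (b), since on the slab $\Delta$ is a translate of a multiple of some $F_3$ with $z=e^{-u}$. Finally, it gives $|\mathcal D\Delta|\le C\|\Delta\|_1e^{-sy}$.

Suppose that $|g|\le e^{-\gamma y}$ and $\epsilon>0$. The equation $(\partial_y+\lambda)h=g$ has a solution with $|h|\le\epsilon^{-1}e^{-(\gamma-\epsilon)y}$: integrate from $\infty$ if $\lambda\le\gamma-\epsilon$, and from $0$ otherwise. Apply this to each factor of $\mathcal D$, with $\epsilon=1/(2\bar ks)$. We obtain $\rho$ with $\mathcal D\rho=\mathcal D\Delta$ and $|\rho|\le C\|\Delta\|_1e^{-(s-1)y}$.

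Put $E=\Delta-\rho$, so that $\mathcal DE=0$. The difference between $E$ and the terms $l<s$ of the expansion of $\Delta$ is an exponential polynomial that is $O(e^{-\bar vy})$. It therefore has no term with rate below $\bar v$. ∎

### Local envelopes

For a nonnegative combination $f=\sum_j\pi_j\phi(\cdot;\theta_j)$, put $\tau_f(y)=\max_j\pi_je^{-v_jy}$. By T1, $f\asymp\tau_f$. The function $\log\tau_f$ is convex and piecewise linear, with at most $\bar k$ pieces and slopes in $[-\bar v,-\underline v]$.

Fix a representation of $f_0$ and write $\tau=\tau_{f_0}$. For $0<\delta\le1$, let
$$y_\delta=\inf\{y\ge0:\tau(y)\le\delta^2\}\le C\log(1/\delta),\qquad \mathbb B=\{y\le y_\delta\}.$$
The breakpoints of $\log\tau$ divide $[0,y_\delta]$ into at most $\bar k$ intervals, which we call *pieces*. Let $d(y)$ be the distance from $y$ to the nearest endpoint of a piece, with $d(0)=0$.

Let $\mathcal B_\delta$ be the set of nonnegative combinations $f$ of $\bar k$ components with total weight in $[1/2,1]$ and $\mathfrak h(f,f_0)\le\delta$. Write $\ell_f=\log(f/f_0)$.

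**Lemma 10.** *Let $f\in\mathcal B_\delta$, and write $\Delta=f-f_0=E+\rho$ as in Lemma 9.*

*(a) On $\mathbb B$, $f\asymp f_0$. Off $\mathbb B$, $f+f_0\le C\delta^2e^{-\underline v(y-y_\delta)}$.*

*(b) The quantities $\int_{\mathbb B}\Delta^2/f_0$, $\ \sup_\omega\int_0^{y_\delta}(E^2/\tau)\,dy$ and $P\ell_f^2$ are at most $C\delta^2$.*

*(c) $|\ell_f|\le H$, where*
$$H^2=\frac{C\delta^2}{\tau(y)\{1+d(y)\}}\ \text{ on }\mathbb B,\qquad H=C(1+y-y_\delta)\ \text{ off }\mathbb B.$$
*If $\bar v<2\underline v$, the factor $\{1+d(y)\}^{-1}$ may be replaced by $e^{-cy}$.*

*Proof.* We have $\|\Delta\|_1\le C\delta$ and $\int\Delta^2/(f+f_0)\le4\delta^2$. On each slab, $f+f_0$ varies by a bounded factor. Lemma 9(b) on slabs and Lemma 9(a) on the core give
$$\sup\frac{\Delta^2}{f+f_0}\le C\delta^2,\qquad \int_0^\infty\sup_\omega\frac{\Delta^2}{f+f_0}\,dy\le C\delta^2.\tag{5}$$

The first bound shows that $\tau_f\asymp\tau$ wherever $\tau\ge C'\delta^2$, for a large constant $C'$. This comparison also holds at $y=0$. Every point of $[0,y_\delta]$ is within a bounded distance of one of these points, and $\log(\tau_f/\tau)$ is $\bar v$-Lipschitz. This proves (a), and (c) off $\mathbb B$.

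On $\mathbb B$, we now have $|\ell_f|\le C|\Delta|/\tau$. Since $\tau\ge ce^{-\bar vy}$, we also have $\rho^2/\tau\le C\delta^2e^{-\bar vy}$. With (5), these bounds give (b).

On a piece, $E/\sqrt\tau$ is an exponential polynomial. Lemma 3(a) with $r=d(y)$ gives $E^2/\tau\le C\delta^2/d(y)$. Together with the bound on $\rho$ and the first part of (5), this proves (c) on $\mathbb B$. If $\bar v<2\underline v$, use instead Lemma 9(a) with $2v'>\bar v$. ∎

### Proof of Proposition 4

For $f\in\mathcal M_{\bar k}$, we have $\mathfrak K(f_0,f)=P(e^{\ell_f}-1-\ell_f)$. Apply Lemma 10 with $\delta=\mathfrak h(f,f_0)$. The contribution of $\mathbb B$ is at most $CP\ell_f^2\le C\delta^2$. The contribution of its complement is at most $\int_{\mathbb B^c}(f+f_0H)\le C\delta^2$. Hence $\mathfrak K\le C\mathfrak h^2$.

For $t\ge\kappa_n$, put $\delta^2=1\wedge(t/n)$ and $Z(t)=\sup_{f\in\mathcal B_\delta}|N(\ell_f)|$. We claim that
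$$\mathrm EZ(t)^4\le C(t\kappa_n)^2.\tag{6}$$
On $\mathbb B$, we have $H\le C$ and $P(H^21_{\mathbb B})\le C\delta^2\mathrm{Ln}(y_\delta)\le C\delta^2\mathrm{Ln}^{\circ2}(n)$. If $\bar v<2\underline v$, the last bound improves to $C\delta^2$. So Lemma 1(b) and (c) apply with $\sigma^2=C\delta^2$ and $\lambda\le C\kappa_n$, and give (6) for the functions $\ell_f1_{\mathbb B}$.

Off $\mathbb B$, we have $P(H^q1_{\mathbb B^c})\le C\delta^2$ for $q\in\{2,4\}$. Lemma 1(a) then bounds the fourth moment for the functions $\ell_f1_{\mathbb B^c}$ by $Ct^2$. This proves (6).

Put $D=n\mathfrak K(f_0,\hat f_n)$. Comparing $\hat f_n$ with $f_0$ in (1) gives $D\le N(\ell_{\hat f_n})+\bar kw_n$. If $t<D\le2t$ and $t\ge2\bar kw_n$, then $n\mathfrak h^2(\hat f_n,f_0)\le t$, and hence $Z(t)\ge t/2$. By (6), this event has probability at most $C(\kappa_n/t)^2$. Summing over $t,2t,4t,\dots$ gives the tail bound, and integrating it gives the bound on the mean. ∎

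### Proof of Theorem 5(a)

Let $f_0\in\mathcal M_{\bar k}$ depend arbitrarily on $n$. It suffices to prove that
$$N(\ell_{\hat f_n})=o_{\mathrm P}(w_n).\tag{7}$$
Indeed, let $f^*\in\mathcal M_{k^*}$ attain the minimum in (4). By (1), the bracket in (4) is at most $N(\ell_{\hat f_n})-N(\ell_{f^*})$. Since $n\mathfrak K(f_0,f^*)\le\bar kw_n$, Lemma 10(b) shows that the second term has variance $O(w_n)$. Proposition 4 makes the bracket divided by $w_n$ uniformly integrable. So (7) implies (4).

Passing to subsequences, we may assume that $w_n/L$ either tends to infinity or is bounded. In the first case, Proposition 4 and (6) give $N(\ell_{\hat f_n})=O_{\mathrm P}(\sqrt{w_nL})$, which proves (7).

Assume now that $w_n=O(L)$. Fix a large constant $A$ and put $\delta^2=AL/n$. By Proposition 4,
$$\mathrm P\{\mathfrak h(\hat f_n,f_0)>\delta/2\}\le C/A^2.\tag{8}$$
Subsequent constants may depend on $A$.

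We will separate a region where the noise is negligible. Any substantial error outside that region will be traced to components that the criterion would rather delete.

On a piece, $\tau$ coincides with a single exponential $\tau_*(y)=\pi_*e^{-v_*y}$, and $\tau\ge\tau_*$ everywhere. The *reach* of the piece at one of its endpoints is the greatest distance by which it can be extended past that endpoint, within $[0,y_\delta]$, while keeping $\tau\le2\tau_*$.

Let $\mathcal R$ consist of the finite positive numbers among

* the lengths and reaches of all pieces;
* the values $|v+l-v_*/2|^{-1}$, where $v$ is a tail index of $f_0$, $v_*$ belongs to a piece, and $0\le l<2s$.

The set $\mathcal R$ has bounded cardinality. Define the *generic region*
$$\mathbb G=\{y\le y_\delta:\ d(y)\ge L,\ \text{and } d(y)\notin[r'/L,r'L]\text{ for all }r'\in\mathcal R\}.$$
A *window* is an interval in $[0,y_\delta]$ with integer endpoints on which $\min d\ge1$ and $\max d\le L\min d$. We identify sets of values of $y$ with their preimages in the sample space.

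**Lemma 11.** *There are $\epsilon_n\to0$ and events of probability tending to one on which the following hold. For all $\psi=\ell_f-\ell_{f'}$ with $f,f'\in\mathcal B_\delta$, and every $U$ that is a window or is empty,*
$$|N(\psi1_{\mathbb G^c})|\le\epsilon_nL,\tag{9}$$
$$|N(\psi1_{\mathbb G\setminus U})|\le C\{nL\,P(\psi^21_{\mathbb G\setminus U})\}^{1/2}+\epsilon_nL,\tag{10}$$
$$|N(\psi1_{\mathbb G\cap U})|\le\{2nL\,P(\psi^21_{\mathbb G\cap U})\}^{1/2}+\epsilon_nL.\tag{11}$$

*Proof.* Lemma 10 gives $P(H^21_{\mathbb G^c})\le C\delta^2\log L$. By Lemma 1(a), the supremum in (9) has mean $O(\sqrt{L\log L})=o(L)$.

On $\mathbb G$, the envelope $2H$ is at most $\beta=CL^{-1/2}$. Also, $nP\psi^2\le CL$. Fix $\eta>0$, and consider the subclasses with second moment at most $\sigma^2$, for the finitely many relevant values $n\sigma^2\in\{\eta L,2\eta L,\dots\}$.

For (10), we have $\mathrm{Ln}(4PH^2/\sigma^2)\le2L$ for large $n$. Lemma 1(b), and Lemma 1(c) with $x=L$, bound each supremum by $C(nL\sigma^2)^{1/2}+o(L)$ with probability tending to one.

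For (11), every $\mathbb G\cap U$ lies in one of the sets
$$W_j=\mathbb G\cap\{e^j\le d(y)\le e^{j+1}L\},\qquad 0\le j\le\log y_\delta.$$
There are $O(\log\log n)=O(e^L)$ of these sets, and $P(H^21_{W_j})\le C\delta^2\log L$. For each $j$, Lemma 1(a) shows that the corresponding supremum has mean $O(\sqrt{L\log L})$. Lemma 1(c) with $x=L+\sqrt L$ bounds it by $(2nL\sigma^2)^{1/2}+o(L)$, except with probability $e^{-L-\sqrt L}$. A union bound over $j$ applies.

Rounding the second moments up to the grid costs at most $C\sqrt\eta\,L$. Let $\eta\to0$ sufficiently slowly. ∎

The next lemma is deterministic.

**Lemma 12.** *Let $f=\sum_j\pi_j\phi(\cdot;\theta_j)\in\mathcal M_{\bar k}$ depend on $n$, with $\mathfrak h(f,f_0)\le\delta/2$. Suppose that $\int_{\mathbb G}(f-f_0)^2/f_0\ge\eta\delta^2$ along a subsequence, for some $\eta>0$. Along a further subsequence, there are a nonempty set $J$ of components and a window $U$ with $\min_Ud\to\infty$, such that $g=\sum_{j\in J}\pi_j\phi(\cdot;\theta_j)$ satisfies*
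$$\int_U\frac{(f-g-f_0)^2}{f_0}=o(\delta^2),\qquad \int_{\mathbb B\setminus U}\frac{g^2}{f_0}=o(\delta^2),\qquad \sup_{\mathbb B}\frac g{f_0}\to0.\tag{12}$$

*Proof.* We pass to subsequences without comment. Write $f-f_0=E+\rho$.

*Step 1: finding a scale.* Since $y\ge L$ on $\mathbb G$, the contribution of $\rho$ to the assumed lower bound is negligible. So $E$ contributes at least $c\delta^2$ on $\mathbb G\cap I$, for some piece $I$. Let $T$ be the length of $I$, let $\tau_*=\pi_*e^{-v_*y}$ be its exponential, and put
$$S=E/(\delta\sqrt{\tau_*}).$$
By Lemma 10(b), $\|S\|\le C$ in $\mathcal L_2(I)$, uniformly in $\omega$.

Apply Lemma 3(b) to the rates $v+l-v_*/2$, where $0\le l<2s$ and $v$ runs over the tail indices of $f$ and $f_0$. This list contains the rates of $e^{-ly}S$ for each $0\le l<s$. For some group $G$, the integral of $S_G^2$ over $\mathbb G\cap I$ stays bounded away from zero. Write $r=r_G$.

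By (2), the parts of $I$ where $d\le r/K$ or $d\ge Kr$ contribute $O(1/K)$ to this integral. Hence $\mathbb G$ contains a point with $d(y)\asymp r$. By the definition of $\mathbb G$,
$$r\to\infty,\qquad r/r'\to0\text{ or }\infty\quad\text{for every }r'\in\mathcal R.\tag{13}$$
In particular, $r=o(T)$, and $G$ contains no rate arising from $f_0$.

*Step 2: the group consists of leading terms.* Let $J_l$ be the set of components $j$ of $f$ with $v_j+l-v_*/2\in G$. The rates in $G$ tend to zero, so these sets are disjoint, and they are empty for $l\ge s$. For $j\in J_l$, put
$$S_j(y)=\pi_je^{-(v_j+l)y}/(\delta\sqrt{\tau_*(y)})\ge0.$$
By Lemma 9(c), for $0\le l<s$,
$$(e^{-ly}S)_G=\sum_{l'\ge l}\sum_{j\in J_{l'}}a_{l'-l}(\omega;\theta_j)S_j.\tag{14}$$

On each set $U_K$ of Lemma 3(b), $y\to\infty$ uniformly. So for $l\ge1$, that lemma shows that (14) tends to zero in norm. Since $a_0\ge c$ and $S_j\ge0$, downward induction on $l$ gives $\|S_j\|\to0$ for all $j\in J_l$ with $l\ge1$.

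Put $J=J_0$. The case $l=0$ of (14) now gives, uniformly in $\omega$,
$$\Big\|S_G-\sum_{j\in J}a_0(\omega;\theta_j)S_j\Big\|\to0,\qquad \|S_j\|\le C\quad(j\in J).\tag{15}$$
The set $J$ is nonempty because $S_G$ does not tend to zero.

*Step 3: the reach is short.* Let $r^*$ be the reach of $I$ at $y_G$. By (13), $r^*/r$ tends to $0$ or to $\infty$. Suppose that it tends to $\infty$.

We have $\tau\le2\tau_*$ on the extended piece, so Lemma 10(b) bounds the $\mathcal L_2$ norm of $S$ there. On each $U_K$, Lemma 3(a) then gives $S^2\le C/(r^*\wedge T)=o(1/r)$. By Lemma 3(b), $\|S_G\|\to0$ uniformly in $\omega$, contrary to Step 1. Hence $r^*/r\to0$.

*Step 4: localising $g$.* Let $t$ be the signed distance of $y$ from $y_G$, positive in the direction of $I$. For $j\in J$, the function $S_j$ is a multiple of $e^{-\lambda t}$ with $\lambda\asymp1/r$. By (15), the multiple is at most $Cr^{-1/2}$. By T1, $g\le C\delta\sqrt{\tau_*}\sum_{j\in J}S_j$ everywhere.

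For $t\ge0$, we use $\tau\ge\tau_*$. For $t<0$ within $[0,y_\delta]$, convexity of $\log(\tau/\tau_*)$ gives $\tau/\tau_*\ge2^{|t|/r^*-1}$. If $r^*=0$, there are no such points. Therefore, on $\mathbb B$,
$$\frac{g^2}{\delta^2f_0}\le\begin{cases}Cr^{-1}e^{-ct/r},&t\ge0,\\[2pt] Cr^{-1}e^{C|t|/r}\,2^{-|t|/r^*},&t<0.\end{cases}\tag{16}$$
Both expressions are $O(1/r)$. Since $f_0\ge c\delta^2$ on $\mathbb B$, the third claim of (12) follows.

Let $U$ be $U_{K_n}$ with its endpoints rounded inwards. We take $K_n\to\infty$ so slowly that $K_n^2\le L$, $r/K_n\to\infty$, $K_nr\le T/2$ and $\int_U(S-S_G)^2\to0$. Then $U$ is a window with $\min_Ud\to\infty$. The integral of (16) over $\mathbb B\setminus U$ is $O(1/K_n+r^*/r+1/r)$, which proves the second claim.

Finally, by (3),
$$\frac g{\delta\sqrt{\tau_*}}=\sum_{j\in J}\{a_0(\omega;\theta_j)+O(e^{-y})\}S_j.$$
Since $y\to\infty$ uniformly on $U$, the first claim follows from (15), the choice of $K_n$ and the bound on $\rho$. ∎

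*Completion of the proof.* Work on the event of Lemma 11, intersected with $\{\mathfrak h(\hat f_n,f_0)\le\delta/2\}$. We claim that, uniformly on this event,
$$\int_{\mathbb G}(\hat f_n-f_0)^2/f_0=o(\delta^2).\tag{17}$$
Otherwise, choose samples violating (17) along a subsequence. Apply Lemma 12 to $f=\hat f_n$, represented with $\hat k_n$ components. Put $f'=f-g$ and $\psi=\log(f/f')\ge0$.

The third claim of (12), used at $y=0$ and at $y=y_\delta$, gives $\int g\to0$ and $\int_{\mathbb B^c}g=o(\delta^2)$. With the other two claims, this yields $\mathfrak h(f',f_0)\le\delta/2+o(\delta)$. Thus $f'\in\mathcal B_\delta$.

By Lemma 10(a), $\psi\le Cg/f_0$ on $\mathbb B$, and so $P(\psi^21_{\mathbb B\setminus U})=o(\delta^2)$. Put $V=nP(\psi^21_U)=O(L)$. Adding (9)–(11) gives
$$N(\psi)\le\sqrt{2LV}+o(L).\tag{18}$$

Next we bound the drift. Since $g=f'(e^\psi-1)$ and $\psi\ge0$,
$$g-f_0\psi\ge(f'-f_0)\psi+\tfrac12f'\psi^2.$$
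The integral of $(f'-f_0)\psi$ over $\mathbb B$ is $o(\delta^2)$. To see this, apply Cauchy–Schwarz separately on $U$ and on $\mathbb B\setminus U$, using (12) and Lemma 10(b). On $U$, Lemma 10(c) shows that $f'/f_0\to1$ uniformly.

Off $\mathbb B$, we have $\psi\le\log\{1+o(1)e^{\bar v(y-y_\delta)}\}$. Lemma 10(a) and dominated convergence give $P(\psi1_{\mathbb B^c})=o(\delta^2)$. Altogether,
$$n\int(g-f_0\psi)\ge V/2-o(L).\tag{19}$$

The density $f''=f'/(1-\int g)$ has at most $\hat k_n-1$ components. By (18) and (19),
$$\sum_i\log\frac f{f''}(X_i)\le\sum_i\psi(X_i)-n\int g\le\sqrt{2LV}-\frac V2+o(L)\le L+o(L).$$
The right side is eventually less than $w_n$. So $f''$ has a strictly smaller penalised criterion than $\hat f_n$, which contradicts (1). This proves (17).

By (17) and Lemma 10(a), $P(\ell_{\hat f_n}^21_{\mathbb G})=o(\delta^2)$. Now (9) and (10), with $f'=f_0$ and $U$ empty, give $N(\ell_{\hat f_n})=o(L)$ on our event. Since $A$ in (8) is arbitrary, (7) follows. ∎

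### Proof of Theorem 5(b)

Write $f_0=\phi(\cdot;\zeta,\bar v)$. Put $M=\lfloor\log\log n/(2\log L)\rfloor$, so that $\log M\sim L$. For $1\le j\le M$, let $r_j=L^j\le(\log n)^{1/2}$ and
$$q_j=\frac{\phi(\cdot;\zeta,\bar v/2+1/r_j)}{f_0},\qquad u_j=\frac{q_j-1}{\{P(q_j-1)^2\}^{1/2}}.$$
These tail indices lie in $[\underline v,\bar v]$ for large $n$. By T1, $Pq_iq_j\asymp r_i\wedge r_j$. Hence
$$u_j\ge-1,\qquad Pu_j=0,\qquad Pu_j^2=1,\qquad |Pu_iu_j|\le CL^{-|i-j|/2}.\tag{20}$$
Let $\bar u_j$ be $u_j1\{y\le(\log n)^{3/4}\}$ minus its mean under $P$. Again by T1, uniformly in $j$,
$$\|\bar u_j\|_\infty\le n^{o(1)},\qquad P(u_j-\bar u_j)^2\le Ce^{-(\log n)^{1/4}}.\tag{21}$$
In particular, the covariance matrix of $(\bar u_j)_{j\le M}$ differs from the identity by $o(1)$ in operator norm.

For IID standardised vectors $Y_i\in\mathbb R^M$, the error of the normal approximation over convex sets is at most $CM^{1/4}\mathrm E\|Y_1\|^3/\sqrt n$ (Bentkus, 2003). By (21), this error tends to zero here. Slepian's inequality, comparing with Gaussians of a common correlation $o(1)$, then gives
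$$\max_jn^{-1/2}N(\bar u_j)\ge(1-o_{\mathrm P}(1))\sqrt{2L}.$$
By (21), the Markov and Chebyshev inequalities and a union bound, the same holds with $u_j$ in place of $\bar u_j$. They also give $\max_jn^{-1}\sum_iu_j^2(X_i)\le1+o_{\mathrm P}(1)$.

Take $\epsilon^2=2L/n$. Then $f_0(1+\epsilon u_j)\in\mathcal M_2$. For $x\ge-\epsilon$, we have $\log(1+x)\ge x-(1+o(1))x^2/2$. Hence
$$\sum_i\log\frac{\hat f_{2,n}}{f_0}(X_i)\ge(1-o_{\mathrm P}(1))L.$$
On the other hand, (7) with $\bar k=1$ and charge $2L$ gives
$$\sum_i\log\frac{\hat f_{1,n}}{f_0}(X_i)\le N(\ell_{\hat f_{1,n}})=o_{\mathrm P}(L).$$
If $\limsup w_n/L<1$, the criterion therefore prefers order two to order one with probability tending to one. ∎

### A path leaving $\mathcal M_1$

Let $\phi_0$ be a component with tail index $\bar v$, and let $\phi_1$ be one with tail index $v_1\in(\max\{\underline v,\bar v/2\},\bar v)$. Then $\chi=\int(\phi_1-\phi_0)^2/\phi_0$ is finite and positive. Put $p_t=(1-t)\phi_0+t\phi_1$, and write $\mathrm P_t$ for sampling from $p_t$. The likelihood ratio of $n$ observations has second moment $(1+\chi t^2)^n$ under $\mathrm P_0$. So every event $B$ depending on these observations satisfies
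$$\mathrm P_t(B)^2\le\mathrm P_0(B)\,e^{n\chi t^2}.\tag{22}$$

**Lemma 13.** *For all sufficiently small $t>0$, $\mathfrak h(p_t,\mathcal M_1)\ge ct$.*

*Proof.* Otherwise, $\|p_t-\phi(\cdot;\theta_t)\|_1=o(t)$ along a sequence $t\to0$. By compactness and T1, the tail index of $\theta_t$ tends to $\bar v$. Choose $v_1<v'<v''<\bar v$, and apply Lemma 9(a) with the range $[v'',\bar v]$ of tail indices. It gives $|\phi(\cdot;\theta_t)-\phi_0|\le Cte^{-v'y}$. Dividing by $t$ and taking the $\mathcal L_1$ limit yields $|\phi_1-\phi_0|\le Ce^{-v'y}$ almost everywhere. This contradicts T1. ∎

### Proof of Theorem 6

Projecting an estimator onto $\mathcal M_k$ at most doubles its Hellinger error. On $\mathcal M_k$, Proposition 4 gives $\mathfrak K\le C\mathfrak h^2$, and $\mathfrak K\ge2\mathfrak h^2$ always. So the two minimax risks have the same order.

If $\bar v<2\underline v$, Proposition 4 with $w_n=0$ gives the upper bound. The lower bound follows from the two-point method applied to $p_0$ and $p_{1/\sqrt n}$, using Lemma 13 and (22).

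Suppose that $\bar v\ge2\underline v$. The upper bound follows from (4) with $w_n=(1+\eta)L$ and $\eta$ arbitrarily small. For the lower bound, we use the relation between Bayes risk and mutual information (cf. Haussler and Opper, 1997).

Keep $f_0$, $M$, $u_j$ and $\bar u_j$ from the proof of Theorem 5(b). Fix $\eta\in(0,1)$ and now put $\epsilon^2=2(1-\eta)L/n$. Let $J$ be a uniformly random subset of $\{1,\dots,M\}$ of size $k-1$. Given $J$, draw the observations from
$$f_J=f_0\Big(1+\epsilon\sum_{j\in J}u_j\Big)\in\mathcal M_k.$$

Let $I_i$ be the mutual information between $J$ and the first $i$ observations. The Bayes risk for $\mathfrak K$ based on $i$ observations is attained by the posterior mean density, and it equals $I_{i+1}-I_i$. This risk is nonincreasing in $i$. Hence, for every $n'>n$,
$$\mathscr R_n^*(k)\ge\frac{I_{n'}-I_n}{n'-n}.\tag{23}$$

For $x\ge-k\epsilon$, we have $(1+x)\log(1+x)\le x+(1+o(1))x^2/2$. By (20),
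$$I_n\le n\max_J\mathfrak K(f_J,f_0)\le(k-1)(1-\eta+o(1))L.$$

Take $n'=\lceil n(1+\eta^2)/(1-\eta)\rceil$ and put $Z_j=(n')^{-1/2}\sum_{i\le n'}\bar u_j(X_i)$. By (20) and (21), under $f_J$, the variable $Z_j$ has variance at most $1+o(1)$ and mean
$$\{2(1+\eta^2)L\}^{1/2}\big(1\{j\in J\}+o(1)\big).$$
Estimate $J$ by the set of $j$ with $Z_j>\{2(1+\eta^2/2)L\}^{1/2}$. By Chebyshev's inequality, this set contains $J$ with probability tending to one. By Bernstein's inequality and (21), it contains a given $j\notin J$ with probability at most $e^{-(1+\eta^2/3)L}$ for large $n$. Since $M\le e^L$, it equals $J$ with probability tending to one.

Fano's inequality now gives $I_{n'}\ge(1-o(1))\log\binom M{k-1}=(k-1-o(1))L$. Substituting in (23),
$$\mathscr R_n^*(k)\ge\Big\{(k-1)\frac{1-\eta}{1+\eta}-o(1)\Big\}\frac Ln.$$
Let $\eta\to0$. ∎

### Proof of Proposition 8

(a) Fix $A$ and take $t=A/\sqrt n$. By (22), $\mathrm P_t(\tilde k_n=1)\to1$. Lemma 13 gives $\liminf nQ_n\ge cA^2$, and $A$ is arbitrary.

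(b) Suppose that $Q_n=o(\log\log n/n)$. Put $n_j=\lceil e^{j^2}\rceil$, and define $t_j$ by $n_j\chi t_j^2=\log j$. By Lemma 13, $\mathrm P_{t_j}(\tilde k_{n_j}=1)\to0$.

Choose $j_0$ such that $\mathrm P_0(\tilde k_{n_j}=1\text{ for all }j\ge j_0)\ge1/2$. Let $B_j$ be the event that $j$ is the first index from $j_0$ onwards with $\tilde k_{n_j}>1$. Since $n_{j-1}t_j^2\to0$, the total variation distance between the laws of the first $n_{j-1}$ observations under $\mathrm P_{t_j}$ and $\mathrm P_0$ tends to zero. Therefore $\mathrm P_{t_j}(B_j)\ge1/2-o(1)$.

By (22), $\mathrm P_0(B_j)\ge c/j$ for large $j$. This is impossible, because the events $B_j$ are disjoint. ∎
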